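# An Elementary Proof of the Grenander–Miller Theorems on Jump-diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Grenander and Miller (1994) sample a Gibbs probability measure on a countable union of Euclidean spaces by diffusing within the spaces and jumping between them. Their main result has two parts. If the potentials have Lipschitz gradients and the jump intensities are bounded and balanced, then the measure is invariant. If the jumps also connect the spaces, then it is the only invariant probability measure, and the sampler converges to it in total variation from every starting point. We give a short, self-contained proof of both parts which uses no stochastic integrals, generators or recurrence theory. Invariance comes from comparing the diffusion with Newtonian motion, irreducibility from the contraction mapping principle, and convergence from one inequality for the transition density.

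*Keywords:* DOOB'S THEOREM; JUMP-DIFFUSION; LANGEVIN EQUATION; TOTAL VARIATION

## 1. SAMPLING WHEN THE DIMENSION IS UNKNOWN

A sampler is justified by two facts: it preserves its target, and it forgets where it started. For a jump-diffusion each has a quick informal explanation. The generator integrates to zero against the target, and the process can go anywhere. Turning these explanations into proofs usually takes a good deal of Markov process theory. We show that, for the sampler of Grenander and Miller (1994), three short lemmas can replace that theory.

### 1.1. Specific Example: Counting Objects

Suppose that a picture contains an unknown number $k$ of objects, each described by $d$ real parameters. The posterior lives on the disjoint union of the spaces $\mathbb R^{dk}$. A diffusion adjusts the objects already present, and jumps create or delete objects. A creation keeps the old co-ordinates, so its distribution is usually singular with respect to Lebesgue measure on the new space. We therefore assume no density for the jumps.

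### 1.2. The Argument in Outline

Running the Langevin diffusion for time $h$ has almost the same effect as giving a particle a Gaussian velocity and letting it move in the potential for time $\sqrt h$. The second operation preserves the target exactly. The discrepancy is $O(h^{3/2})$, which is negligible even after $1/h$ steps, so the diffusion preserves the target too.

Once idle moves are added, the jumps occur at the times of an independent Poisson clock. Given the clock, the sampler is a product of kernels that preserve the target. The same product shows that, if the jumps connect the spaces, the sampler has a positive transition density $p$. Convergence follows because $p$ and $p-\varepsilon$ act identically on functions of mean zero.

### 1.3. Paper Lay-out

Section 2 defines the process, lists the standard facts used and reviews earlier work. Section 3 states and proves the two theorems. Section 4 applies them to two choices of jumps, and Section 5 compares the proof with the alternatives.

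## 2. BACKGROUND

### 2.1. Diffusion and Jumps

Let $\mathcal C$ be the disjoint union of the spaces $\mathcal C_k=\mathbb R^{n(k)}$, $k=0,1,\dots$. A space of dimension 0 is a point of Lebesgue measure 1. The target is the probability measure

$$
\mu(dx)=Z^{-1}\exp\{-H_k(x)\}\,dx,\qquad x\in\mathcal C_k ,
$$

where the potentials $H_k$ are real valued and differentiable. It has the same null sets as Lebesgue measure.

The jumps are specified by a non-negative measurable kernel $q(x,dy)$. Put $q(x)=q(x,\mathcal C)$ and, where $q(x)>0$, put $Q(x,dy)=q(x,dy)/q(x)$. From $x\in\mathcal C_k$ the process $X$ follows the diffusion

$$
dY(t)=-\tfrac12\nabla H_k\{Y(t)\}\,dt+dW(t),\qquad Y(0)=x, \tag{1}
$$

with $W$ a standard Brownian motion, until a time $\tau$ whose distribution is

$$
\Pr(\tau>t\mid Y)=\exp\Big[-\int_0^t q\{Y(s)\}\,ds\Big]. \tag{2}
$$

It then jumps to a point drawn from $Q\{Y(\tau),\cdot\}$ and starts afresh.

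Write $P_t(x,\cdot)$ for the distribution of $X(t)$ and $D_t(x,\cdot)$ for that of $Y(t)$. Kernels act on measures from the right and on functions from the left. Two measures are *equivalent* if they have the same null sets, and $\|\cdot\|$ is the total variation norm.

Write $k\to l$ if $q(x,\mathcal C_l)>0$ for all $x$ in some non-null subset of $\mathcal C_k$. The jumps *connect* the spaces if each index leads to every other by a finite sequence of arrows.

### 2.2. Standard Facts

We use basic measure theory, the contraction mapping principle and the following facts.

(i) Let $b:\mathbb R^n\to\mathbb R^n$ have Lipschitz constant $L$. For each continuous path $w$, Picard iteration gives a unique continuous solution of

$$
y(s)=w(s)+\int_0^s b\{y(r)\}\,dr. \tag{3}
$$

By Gronwall's inequality, the solutions for two paths $w,\tilde w$ satisfy

$$
\max_{s\le t}|y(s)-\tilde y(s)|\le e^{Lt}\max_{s\le t}|w(s)-\tilde w(s)|. \tag{4}
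$$

(ii) The flow $\Phi_s$ of the system $\dot u=v$, $\dot v=2b(u)$ preserves Lebesgue measure on $\mathbb R^{2n}$. For smooth $b$ this is Liouville's theorem, as the vector field has divergence zero. For Lipschitz $b$, mollify $b$. The resulting flows $\Phi_s^\varepsilon$ converge uniformly to the homeomorphism $\Phi_s$, by Gronwall's inequality. Hence the identity $\int f\circ\Phi_s^\varepsilon=\int f$ passes to the limit for continuous $f$ of compact support.

(iii) Brownian motion and Poisson processes start afresh at stopping times. The bridge $W(s)-sW(t)/t$, $s\le t$, is independent of $W(t)$, and $E\max_{s\le h}|W(s)|$ is a finite constant times $\sqrt h$. If each point $s$ of a Poisson process of rate $\lambda$ is kept independently with probability $r(s)$, the kept points form a Poisson process of intensity $\lambda r(s)$.

### 2.3. Related Work

Grenander and Miller (1994) obtain invariance from the generator, a core and Echeverría's theorem (Ethier and Kurtz, 1986). They refer to an earlier report of theirs for irreducibility, and to Revuz (1975) and Athreya and Ney (1978) for Harris recurrence and convergence. Among recent studies of similar processes, Lavancier *et al.* (2025) use coupling to find conditions for geometric ergodicity under births and deaths. Li *et al.* (2026) verify invariance for an underdamped version through its Fokker–Planck equations.

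The statement of lemma 3 below is a form of the theorem of Doob (1948). There are short proofs of it, or of closely related results, by the ergodic theorem (Asmussen and Glynn, 2011), by coupling (Kulik and Scheutzow, 2015) and by positive operator theory (Gerlach and Glück, 2017).

The closest proof is that of Forré (2026), who establishes a more general criterion without recurrence or coupling. He shows that measures with bounded densities overlap after some number of steps. He then renormalizes the positive and negative parts of a difference, argues by contradiction and finishes by truncation. We share his reduction to bounded densities, but replace the overlap, renormalization and contradiction steps by inequality (8). The subtraction of a constant in that inequality goes back to Doeblin. Its form, a contraction with a remainder, is that of a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu *et al.*, 2023).

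The other devices also have precedents. Idle moves are the uniformization of Jensen (1953) and the thinning of Lewis and Shedler (1979). Newtonian motion with a Gaussian velocity underlies hybrid Monte Carlo (Duane *et al.*, 1987), and its short-time resemblance to the Langevin diffusion is well known (Neal, 2011; Livingstone *et al.*, 2019, appendix B). Lemma 2 turns that resemblance into a proof of invariance. Conditioning on all but finitely many Gaussian co-ordinates, as in lemma 1, is a familiar way to obtain densities (Davydov *et al.*, 1998).

## 3. INVARIANCE AND CONVERGENCE OF THE SAMPLER

**Theorem 1.** Suppose that

(a) each $\nabla H_k$ is Lipschitz, with a constant that may depend on $k$, and

(b) $q(x)$ is bounded on $\mathcal C$ and, for every Borel set $A$,

$$
\int_A q(x)\,\mu(dx)=\int_{\mathcal C}q(y,A)\,\mu(dy). \tag{5}
$$

Then $X$ is a Markov process defined for all time, and $\mu P_t=\mu$ for all $t\ge0$.

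**Theorem 2.** Suppose in addition that the jumps connect the spaces. Then

$$
\|P_t(x,\cdot)-\mu\|\to0\quad\text{as }t\to\infty,\qquad\text{for every }x\in\mathcal C .
$$

In particular this holds for each chain $X(i\Delta)$, $\Delta>0$. Every $\sigma$-finite invariant measure is a multiple of $\mu$.

*Remark 1.* These statements contain theorems 1 and 2 of Grenander and Miller (1994), whose equation (18) is our equation (5). Those authors also assume that the jumps are local and depend continuously on $x$. Under continuity, a move from $\mathcal C_k$ to $\mathcal C_l$ that is possible at one point is possible on a neighbourhood of it, so $k\to l$. Their connectedness condition therefore implies ours. We make no other use of continuity, and none of locality.

### 3.1. The Diffusion in One Space

Assume (a). Fix $k$ and drop it from the notation. Let $b=-\frac12\nabla H$ have Lipschitz constant $L$, and let $\pi$ be the probability measure on $\mathbb R^n$ proportional to $e^{-H(x)}dx$. Equation (1) means equation (3) with $w=x+W$. Uniqueness of solutions and independence of increments give $D_{s+t}=D_sD_t$. The next two lemmas are trivial when $n=0$.

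**Lemma 1.** For all $x$ and all $t>0$, the measure $D_t(x,\cdot)$ is equivalent to Lebesgue measure on $\mathbb R^n$.

*Proof.* By the semigroup property we may take $t$ so small that $\theta=Lte^{Lt}<1$. Condition on the bridge $B(s)=W(s)-sW(t)/t$. The end point $z=W(t)$ still has a positive Gaussian density. Let $y_z$ solve equation (3) with $w(s)=x+B(s)+sz/t$. Then

$$
Y(t)=z+F(z),\qquad F(z)=x+\int_0^t b\{y_z(s)\}\,ds .
$$

By inequality (4), $F$ is $\theta$-Lipschitz. The contraction mapping principle shows that $z\mapsto z+F(z)$ is a bijection of $\mathbb R^n$. This bijection and its inverse have Lipschitz constants at most $1+\theta$ and $1/(1-\theta)$, so both take null sets to null sets. Thus $\Pr\{Y(t)\in A\mid B\}$ is always zero if $A$ is null and always positive otherwise. Now average over $B$. □

**Lemma 2.** $\pi D_t=\pi$ for all $t>0$.

*Proof.* Let $\xi$ have distribution $\pi$, independently of $W$, and let $0<h\le1$. We compare two motions from $\xi$.

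The first is the solution of Newton's equation

$$
\ddot u=-\nabla H(u)=2b(u),\qquad u(0)=\xi,\quad \dot u(0)=W(h)/\sqrt h .
$$

Initially $(u,\dot u)$ has density proportional to $\exp\{-H(u)-\frac12|\dot u|^2\}$. The flow conserves the energy in this exponent, and by fact (ii) it conserves volume. So $(u,\dot u)$ has the same distribution at all times. In particular $u(\sqrt h)$ has distribution $\pi$, and $E|u(s)-\xi|\le sE|\dot u(0)|\le s\sqrt n$. Taylor's formula gives

$$
u(\sqrt h)=\xi+W(h)+h\,b(\xi)+R_1,\qquad
R_1=2\int_0^{\sqrt h}(\sqrt h-s)\,[b\{u(s)\}-b(\xi)]\,ds, \tag{6}
$$

so that $E|R_1|\le L\sqrt n\,h^{3/2}$. Since $u(\sqrt h)-\xi$, $W(h)$ and $R_1$ are integrable, equation (6) also shows that $E|b(\xi)|<\infty$.

The second motion is the diffusion from $\xi$, for which

$$
Y(h)=\xi+W(h)+h\,b(\xi)+R_2,\qquad
R_2=\int_0^h[b\{Y(s)\}-b(\xi)]\,ds. \tag{7}
$$

The constant path $\xi$ solves equation (3) with $w(s)=\xi-s\,b(\xi)$. Inequality (4) therefore gives

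$$
E|R_2|\le Lhe^{L}\Big\{E\max_{s\le h}|W(s)|+hE|b(\xi)|\Big\}=O(h^{3/2}).
$$

Subtracting equation (6) from equation (7), we get $E|Y(h)-u(\sqrt h)|\le ch^{3/2}$, with $c$ independent of $h$. Hence, for bounded Lipschitz $g$,

$$
|\pi(D_hg)-\pi(g)|\le ch^{3/2}\operatorname{Lip}(g).
$$

Let $f$ be bounded and Lipschitz. Inequality (4) gives $\operatorname{Lip}(D_sf)\le e^{Ls}\operatorname{Lip}(f)$. Take $h=t/m$ and sum the last display over $g=D_{jh}f$, $j=0,\dots,m-1$:

$$
|\pi(D_tf)-\pi(f)|\le c\,m\,(t/m)^{3/2}e^{Lt}\operatorname{Lip}(f).
$$

The right-hand side tends to 0 as $m\to\infty$, and such functions $f$ determine a probability measure. □

### 3.2. Convergence from Positivity

**Lemma 3.** Let a Markov kernel $P$ preserve a probability measure $\mu$, and let $P(x,\cdot)$ be equivalent to $\mu$ for every $x$. Then $\|P^m(x,\cdot)-\mu\|\to0$ for every $x$.

*Proof.* By Fubini's theorem, $\mu(dx)P(x,dy)$ is equivalent to $\mu\otimes\mu$, so it has a density $p(x,y)>0$ with respect to that measure. Both marginals are $\mu$, so $p$ integrates to 1 in either variable, almost everywhere. The kernel takes the signed measure with density $g$ to the one with density

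$$
Tg(y)=\int g(x)\,p(x,y)\,\mu(dx).
$$

The operator $T$ preserves means and increases neither the $L^1(\mu)$ norm nor the $L^\infty(\mu)$ norm.

Let $g$ have mean zero, with $|g|\le M$. For $0<\varepsilon<1$ put $a(\varepsilon)=(\mu\otimes\mu)\{p<\varepsilon\}$. Replacing $p$ by $p-\varepsilon$ does not change $Tg$, and $|p-\varepsilon|\le p-\varepsilon+2\varepsilon 1_{\{p<\varepsilon\}}$. Therefore

$$
\|Tg\|_1\le\iint|g(x)|\,|p(x,y)-\varepsilon|\,\mu(dx)\,\mu(dy)
\le(1-\varepsilon)\|g\|_1+2\varepsilon M a(\varepsilon). \tag{8}
$$

As $Tg$ again has mean zero and is bounded by $M$, we can iterate:

$$
\|T^mg\|_1\le(1-\varepsilon)^m\|g\|_1+2Ma(\varepsilon).
$$

Let $m\to\infty$ and then $\varepsilon\to0$. Since $p>0$ we have $a(\varepsilon)\to0$, so $\|T^mg\|_1\to0$.

Bounded functions of mean zero are dense among integrable functions of mean zero, and $T$ does not increase the $L^1$ norm. The limit therefore holds for all integrable $g$ of mean zero. Take $g$ to be the density of $P(x,\cdot)-\mu$. □

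### 3.3. Adding the Jumps

*Proof of theorem 1.* Choose $\lambda>\sup_x q(x)$ and define the Markov kernel

$$
K(x,dy)=\frac{q(x,dy)}{\lambda}+\Big\{1-\frac{q(x)}{\lambda}\Big\}\delta_x(dy).
$$

It jumps according to $Q$ with probability $q(x)/\lambda$ and is otherwise idle. Equation (5) says exactly that $\mu K=\mu$.

Run the diffusion, and apply $K$ at the points of an independent Poisson process of rate $\lambda$. By fact (iii), given the initial diffusion path $Y$, the time of the first move that is not idle has distribution (2). That move is drawn from $Q$, and the construction then starts afresh. So this process is $X$.

There are finitely many Poisson points in a bounded interval, so $X$ is defined for all time. Its path after time $s$ is built from $X(s)$ by the same rule, using noise that is a fresh copy independent of the past. Hence $X$ is a time-homogeneous Markov process.

The $N$ Poisson points in $[0,t]$ cut that interval into pieces of lengths $s_0,\dots,s_N$, almost surely all positive when $t>0$. Conditioning on these points gives

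$$
P_t=E\,[\,D_{s_0}KD_{s_1}\cdots KD_{s_N}\,]. \tag{9}
$$

Lemma 2, applied in each $\mathcal C_k$, gives $\mu D_s=\mu$. Every factor in equation (9) thus preserves $\mu$, and so does $P_t$. □

*Proof of theorem 2.* We first show that $P_t(x,\cdot)$ is equivalent to $\mu$ for all $x$ and all $t>0$. If $\mu(A)=0$, then $D_{s_N}(y,A)=0$ for all $y$ by lemma 1. Equation (9) then gives $P_t(x,A)=0$.

If $\mu(A)>0$, choose arrows $k_0\to\dots\to k_m$ with $x\in\mathcal C_{k_0}$ and $\mu(A\cap\mathcal C_{k_m})>0$. Suppose that a measure $\nu$ gives positive mass to $\mathcal C_k$, and let $s>0$. By lemma 1, $\nu D_s$ gives positive mass to every non-null subset of $\mathcal C_k$. Hence $\nu D_sK$ gives positive mass to $\mathcal C_l$ whenever $k\to l$. Starting from $\delta_x$ and following the arrows, we obtain

$$
(D_{s_0}KD_{s_1}\cdots KD_{s_m})(x,A)>0\qquad\text{for all }s_0,\dots,s_m>0 .
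$$

Since $\Pr(N=m)>0$, equation (9) gives $P_t(x,A)>0$.

Lemma 3, applied to $P_1$, now gives convergence along the integers. The distance $\|P_t(x,\cdot)-\mu\|$ is non-increasing in $t$, because $\mu$ is invariant and Markov kernels do not increase total variation. So it tends to 0 as $t\to\infty$.

Finally, let $\nu$ be $\sigma$-finite and invariant, so that $\nu(A)=\int P_m(x,A)\,\nu(dx)$ for all $m$ and $A$. Choose $A$ with $\nu(A)<\infty$ and $\mu(A)>0$. Fatou's lemma gives $\nu(A)\ge\mu(A)\nu(\mathcal C)$, so $\nu$ is finite. Dominated convergence, now for arbitrary $A$, gives $\nu=\nu(\mathcal C)\mu$. □

## 4. APPLICATION TO GIBBS AND METROPOLIS JUMPS

The two choices of jumps in corollaries 1 and 2 of Grenander and Miller (1994) follow at once. Assume (a), and fix an undirected graph on the indices $k$. For $x\in\mathcal C_k$, each intensity below is restricted to those $y$ that lie in a space adjacent to $\mathcal C_k$.

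**Corollary 1.** For $q(x,dy)=\mu(dy)$, the conclusions of theorem 1 hold. If the graph is connected, so do those of theorem 2.

**Corollary 2.** Write the potential on $\mathcal C$ as $H=U+V$, with $U$ and $V$ real valued and measurable and $\int_{\mathcal C}e^{-V(y)}dy<\infty$. The same assertions hold for

$$
q(x,dy)=\exp\big[-\{U(y)-U(x)\}_+-V(y)\big]\,dy .
$$

*Proof.* The total intensities are at most 1 and $\int e^{-V}$ respectively. On pairs of adjacent spaces the measure $\mu(dx)q(x,dy)$ equals $\mu(dx)\mu(dy)$ in the first case and

$$
Z^{-1}\exp\big[-\max\{U(x),U(y)\}-V(x)-V(y)\big]\,dx\,dy
$$

in the second. It is symmetric, so its two marginals agree, which is equation (5). Every edge of the graph gives an arrow in each direction. □

## 5. DISCUSSION

The original proof can already be shortened with existing results. The shortest such route that we know starts from equation (9) and quotes three theorems: invariance of the Langevin diffusion, equivalence of its transition probabilities to Lebesgue measure, and Doob's theorem. Those three theorems contain nearly all the work, so the table compares how each step is proved.

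| Step | Grenander and Miller (1994) | Shortest earlier route known to us | This paper |
|---|---|---|---|
| Invariance | Generator, core and Echeverría's theorem | Itô's formula, with a core, Fokker–Planck uniqueness or time reversal | Comparison of equations (6) and (7) |
| Irreducibility | Densities of killed diffusions, in a separate report | Girsanov's theorem | The identity plus a contraction is invertible |
| Convergence | Harris recurrence and Athreya and Ney (1978) | Overlap, renormalization and contradiction (Forré, 2026) | Inequality (8) |

Each entry in the last column is proved in full in Section 3, from the facts in Section 2.2.

The proof relies on the noise in equation (1) being additive, on each gradient being globally Lipschitz and on the intensity being bounded over the whole of $\mathcal C$. These are the hypotheses of the original theorems, and they must still be checked in any application. Like the original theorems, theorem 2 gives no rate of convergence.

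## 6. CONCLUSION

With Lipschitz gradients and bounded, balanced intensities, the jump-diffusion sampler is a random product of kernels that preserve the target. When the jumps connect the spaces, its transition density is positive, and inequality (8) gives convergence from every starting point. This proves both theorems of Grenander and Miller by ordinary differential equations and elementary probability.
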